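# Warm-Started MiniReL Can Take Exponential Time and Is PSPACE-Complete to Predict, Even on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum representation fairness asks that each group make up at least an $\alpha$ fraction of a prescribed number of clusters. The MiniReL algorithm of Lawless and Günlük enforces this inside Lloyd's algorithm and is known to converge in finite time. This paper shows how little that guarantee can be improved. Fix any rational $\alpha\in(1/2,1)$, for example $0.51$. For $n$ points on a line, MiniReL can need $2^{\Omega(n)}$ iterations, and deciding whether its output puts two given points in the same cluster is PSPACE-complete. Both results hold for two disjoint groups when the algorithm starts at a suitably chosen fixed point of Lloyd's algorithm. With three disjoint groups and pre-fixing, they hold for every outcome of the $k$-means++ warm start, on data for which that warm start has zero cost. On the same instances, each assignment step and even the optimal fair clustering can be computed in polynomial time. Under a natural tie-breaking rule, the exponent is optimal up to a constant factor.

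## 1 Introduction

In applications such as districting, a group benefits from a cluster only if it holds a majority there. Lawless and Günlük [9] model this by requiring each group to reach a threshold $\alpha$ in a given number of clusters. Their algorithm, MiniReL, is Lloyd's algorithm with the nearest-center step replaced by an optimal fair assignment.

They prove that the fair assignment problem is NP-hard and that MiniReL converges in finite time. They also propose two accelerations. *Warm-starting* runs Lloyd's algorithm first, so that MiniReL only has to repair an unfair local optimum. *Pre-fixing* decides once which group each cluster will represent. In their experiments the repair is fast, and they name the assignment step as the bottleneck.

It is natural to ask whether a faster assignment step would make the algorithm provably efficient. Known lower bounds for Lloyd's algorithm do not answer this. They apply to MiniReL when the fairness constraints are vacuous, but in that case the warm start leaves nothing to repair.

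In this paper we show that the repair itself can take exponentially long and can carry out an arbitrary polynomial-space computation. This already happens on the line with two or three groups, where the assignment step is easy.

### 1.1 Minimum Representation Fair Clustering and MiniReL

The input is a multiset $\mathcal X$ of $n$ rational points on the line, partitioned into groups $X_g$, $g\in\mathcal G$. A clustering is a partition into $K$ nonempty clusters $C_k$. Given centers $c_k$, its cost is $\sum_k\sum_{x\in C_k}(x-c_k)^2$. Throughout, $\alpha\in(1/2,1)$ is a fixed rational number, and constants may depend on it.

**Definition 1** ([9]). Group $g$ is *$\alpha$-represented* in $C_k$ if $|C_k\cap X_g|\ge\alpha|C_k|$. A clustering is *fair* if every group $g$ is $\alpha$-represented in at least $\beta_g$ clusters. For $\alpha>1/2$, *statistical parity* sets $\beta_g=\lfloor K/|\mathcal G|\rfloor$, and *equality of opportunity* sets $\beta_g=\lfloor K|X_g|/n\rfloor$.

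An iteration of MiniReL computes a fair assignment of minimum cost for the current centers, and then moves each center to the mean of its cluster. The algorithm has *converged* when its assignment is optimal for its own means. We impose no iteration limit.

With pre-fixing, each cluster receives a group as its label, and that group must be $\alpha$-represented in it from then on. Our instances have $\sum_g\beta_g=K$. The pre-fixing program of [9] then gives exactly $\beta_g$ clusters the label $g$, and it minimizes the total *local cost* of the labels.

The local cost is defined from the initial clustering. Suppose that $C_k$ needs $q$ more points of $X_g$ for $g$ to be $\alpha$-represented in it. The local cost of label $g$ at $C_k$ is the least sum of squared distances from $c_k$ to $q$ points of $X_g\setminus C_k$. It is infinite if there are too few such points.

**Definition 2.** We consider two settings.

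- **Setting A.** There are two groups of equal size and $\beta_g=K/2$, so both fairness notions apply. MiniReL starts at a given fixed point of Lloyd's algorithm, and it runs with or without pre-fixing.
- **Setting B.** There are three groups, $\beta_g=K/3$, and the points occupy exactly $K$ positions. MiniReL is warm-started by $k$-means++ [2] followed by Lloyd's algorithm, and it uses pre-fixing.

Setting B uses the configuration of MiniReL from the experiments in [9]. Since $k$-means++ never samples a position twice, the warm start in Setting B always finds the unique unconstrained clustering of cost zero.

### 1.2 Related Work

The only convergence result for MiniReL that we know of is finiteness [9, 10]. The later paper [10] extends the algorithm to $k$-medians and gives a polynomial-time assignment step with a small fairness violation. It also shows that keeping the unconstrained centers can be arbitrarily costly, which motivates iterating.

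For Lloyd's algorithm, Arthur and Vassilvitskii [1] proved a superpolynomial lower bound in high dimension, and Vattani [14] proved $2^{\Omega(n)}$ in the plane. Roughgarden and Wang [12] showed that computing its output is PSPACE-complete when the dimension is unrestricted. On the line, Har-Peled and Sadri [7] gave an upper bound polynomial in $n$ and the spread; see also the survey [5]. We know of no published superpolynomial lower bound for Lloyd's algorithm on the line, and this paper does not give one.

The closest one-dimensional result is the exponential bound of Manthey and van Rhijn [11] for the Hartigan–Wong method. There an adversary chooses which point moves next. In our instances the relevant moves are forced.

We borrow three ideas. Gadgets at geometrically growing scales, each running its smaller neighbor twice, are due to Vattani [14]. Certifying constrained least-squares assignments by prices on clusters is standard [3, 6]. Cascades of one-bit memories go back to Krohn and Rhodes [8].

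### 1.3 Main Contributions

- We show that MiniReL on the line simulates a class of threshold networks, step for step, in both settings (Theorem 2.1).
- We construct instances in both settings that need $2^{\Omega(n)}$ iterations under every tie-breaking rule (Theorem 3.1).
- We prove that predicting the output is PSPACE-complete in both settings (Theorem 3.2).
- We give a $2^{O(n)}$ upper bound on the line for a fixed number of disjoint groups and sorted tie-breaking. We also observe that the optimal fair clustering is then computable in polynomial time (Theorem 4.1).

Section 2 introduces the networks and their simulation. Sections 3 and 4 give the lower and upper bounds. Proofs are in the appendices.

## 2 Switch Chain Framework

Write $\alpha=a/(a+b)$ in lowest terms, so that $a>b$, and let $r=\lceil a/b\rceil-1\ge1$.

**Definition 3** (Switch chain). A *switch chain* has an integer gain $\Gamma\ge1$ and levels $1,\dots,m$. Level $j+1$ is the *parent* of level $j$, and level $j$ is its *child*. Level $j$ has $q_j\ge1$ switches. Each switch $s$ is on or off and has a weight $\sigma_s\in\{1,-r\}$.

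Let $f_j$ be the number of switches of level $j$ that are on. Their total weight $A_j$ is the *output* of the level. With $f_0=A_{m+1}=0$, the *signals* are
$$y_j=f_j+\Gamma A_{j+1},\qquad 0\le j\le m .$$
All switches update simultaneously. A switch of level $j$ is of one of two kinds:

- A *plain* switch has an integer threshold $\theta$. It is on at the next step exactly when $y_j\ge\theta$.
- A *guarded* switch has weight $1$, an integer threshold $\theta$ and an integer guard $\tau$. It is on at the next step exactly when $y_j>\theta$, or when $y_j=\theta$ and $y_{j-1}\ge\tau$.

At time $0$ only integer signals are specified. They determine the state of the switches at time $1$. The *size* $P$ of the chain is the largest of $\Gamma$ and all $q_j$, $|\theta|$ and $|\tau|$.

A *bundle of weight $w$* is a set of plain switches in one level that share a threshold and whose weights sum to $w$. For $w\ge0$ we use $w$ switches of weight $1$. For $w<0$ we use $|w|$ switches of weight $-r$ and $(r-1)|w|$ of weight $1$.

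### 2.1 Simulating a Chain with MiniReL

We place clusters $H_0,T_1,H_1,\dots,T_m,H_m$ from left to right, and all of them must represent the red group. Each *hub* $H_j$ has red points to spare, and a small displacement of its center stores the signal $y_j$. Each cluster $T_j$ meets its fairness constraint with equality.

The cluster $T_j$ would like to take in blue points that lie between it and $H_j$. To make room for them, it must either expel blue points to $H_{j-1}$ or pull red points from $H_{j-1}$. These two moves push the center of $H_{j-1}$ in opposite directions, and they implement the two weights.

**Theorem 2.1.** *Given a switch chain with $m$ levels and size $P$, one can construct in time $\mathrm{poly}(m,P)$ an instance in Setting A, with $K=4m+2$, and an instance in Setting B. Each has at most $m\cdot\mathrm{poly}(P)$ points, with coordinates of $O(m\log(2P))$ bits.*

*For each instance there are initial signals with $y_m(0)=q_m$, and there is a pair of data points for every switch, with the following property. For all $t\ge1$, however ties are broken, the pair shares a cluster in iteration $t$ of MiniReL if and only if the switch is on at time $t$.*

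The proof is in Appendix A. If MiniReL has converged at iteration $t$, then its assignment is a valid choice for iteration $t+1$. The chain therefore has the same state at times $t$ and $t+1$, and it never changes again. So MiniReL runs for at least as long as the chain, and its output reveals the chain's final state.

## 3 Lower Bounds for MiniReL

### 3.1 Number of Iterations

We build a chain whose levels have six states. A level advances through its states and twice restarts its child, each time waiting for the child to finish. Stacking these levels gives the following result, proved in Appendix B.

**Theorem 3.1.** *In each of Settings A and B there are instances, with $n$ arbitrarily large and coordinates of $O(n)$ bits, on which MiniReL needs $2^{\Omega(n)}$ iterations however ties are broken. The instances in Setting A need at least $2^{K/4}$ iterations.*

### 3.2 Predicting the Output

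One might hope to find MiniReL's output without running all of its iterations. The *prediction problem* takes an instance, including the initial centers in Setting A, and two data points. It asks whether the two points share a cluster at convergence.

**Theorem 3.2.** *Fix any tie-breaking rule computable in polynomial space. In each of Settings A and B, the prediction problem is PSPACE-complete.*

The proof, in Appendix C, uses the chain from Theorem 3.1 as a clock. The pauses between its ticks reveal the carries of a binary counter. Levels placed below the clock use these carries to enumerate truth assignments and evaluate a quantified Boolean formula.

## 4 Upper Bounds on the Line

Order the clusters by their centers and the points of each group by position. Call an assignment *sorted* if it splits every group into consecutive, possibly empty, runs that go to the clusters in order.

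**Theorem 4.1.** *Consider points on the line, partitioned into a fixed number of groups, for which a fair clustering exists.*

1. *Every fair assignment problem has a sorted optimal solution. Such a solution, and also a globally optimal fair clustering, can be found in polynomial time.*
2. *If ties are broken in favor of sorted assignments, MiniReL converges within $2^{n+|\mathcal G|K}=2^{O(n)}$ iterations.*
3. *If all points are integers in $[0,\Delta]$, where $\Delta\ge1$, MiniReL converges within $O(n^5\Delta^2)$ iterations.*

These bounds use standard arguments, given in Appendix D. With sorted tie-breaking, the worst case in both settings is therefore $2^{\Theta(n)}$ iterations. Part 3 shows that an integer instance needs coordinates of $\Omega(n)$ bits to reach it.

## 5 Conclusion

The finite convergence guarantee for MiniReL cannot be improved to a subexponential one by warm-starting, pre-fixing or a faster exact assignment step. Unless $\mathrm P=\mathrm{PSPACE}$, reproducing MiniReL's output on the line is harder than finding the optimal fair clustering.

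These are worst-case results with large constants, so they do not conflict with the experiments in [9]. The fixed point in Setting A is chosen by us, and Setting B uses a third group whose clusters are single points. Whether two groups on the line suffice for a typical $k$-means++ warm start remains open.

## Appendix A: Proof of Theorem 2.1

In this appendix, $O(\cdot)$ and $\Omega(\cdot)$ hide factors that are polynomial or inverse polynomial in $P$ and independent of $j$, $m$ and $W$. The integer $W$ is a sufficiently large polynomial in $P$.

### A.1 The core instance

**Lengths.** All signals that we use have absolute value at most $Y=P+rP^2$. Set
$$R=4(rY+P),\qquad \kappa=\frac{a/b-r}{r+1}\in\Big(0,\frac12\Big],\qquad \rho=\Gamma\,\frac{R+\kappa/R}{1+\kappa}.$$
For $j\ge0$ let $\ell_j=\rho^j$ and
$$d_j=\frac{1+\kappa}{2}\,\ell_j,\qquad d'_j=\frac{rb}{a}\,d_j,\qquad D_j=\frac{R+\kappa/R}{2}\,\ell_j,\qquad D'_j=R\ell_j-D_j .$$
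Direct substitution gives $d_{j+1}=\Gamma D_j$ and
$$\ell_j(2d_j-\ell_j)\;=\;\frac ab\,\ell_j(\ell_j-2d'_j)\;=\;D_j^2-D_j'^2\;=\;\kappa\ell_j^2. \tag{1}$$
In particular $0<d'_j<\ell_j/2<d_j<\ell_j$ and $0<D'_j<D_j$.

**Scores.** The number $E=\Gamma(D_j/d_j)^2$ does not depend on $j$, and $E\ge R^2/4\ge2rY+2P+2$. For a switch $s$ of level $j$, define
$$\psi_s=Ey_j+\sigma_sy_{j-1}-\Theta_s,\qquad 
\Theta_s=\begin{cases}E(\theta-\tfrac12)&\text{if $s$ is plain,}\\ E\theta+\tau-\tfrac12&\text{if $s$ is guarded.}\end{cases}$$
By the bound on $E$, we have $\psi_s\ge1/2$ if $s$ is on at the next step, and $\psi_s\le-1/2$ otherwise.

Let $q_j^+$ and $q_j^-$ count the switches of level $j$ with weights $1$ and $-r$. Put $q_0=q^-_{m+1}=0$ and define
$$y_j^0=q_j-\Gamma r\,q_{j+1}^-,\qquad \omega_j=\frac{b\,d_j^2}{\Gamma W},\qquad \Delta_s=\omega_j\big(\Theta_s-Ey_j^0-\sigma_sy_{j-1}^0\big).$$
Set $\delta_s=\Delta_s/\ell_j$ if $\sigma_s=1$, and $\delta_s=-b\Delta_s/(a\ell_j)$ if $\sigma_s=-r$. In both cases $\delta_s=O(\ell_j/W)$.

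**Points.** Let $h_0=0$, $u_j=h_{j-1}+\ell_j$ and $h_j=u_j+R\ell_j$. The core consists of the following points.

| Role | Points | Position |
|---|---|---|
| Anchors of $H_j$, $0\le j\le m$ | $W$ red | $h_j$ |
| Anchors of $T_j$, $1\le j\le m$ | $aW^2$ red and $b(W^2-q_j^+)$ blue | $u_j$ |
| Packet of a switch $s$ of level $j$ with weight $1$ | $b$ blue | $h_{j-1}+d_j+\delta_s$ |
| Packet of a switch $s$ of level $j$ with weight $-r$ | $a$ red | $h_{j-1}+d'_j+\delta_s$ |
| Reserve of level $j$ | $bq_j$ blue | $h_j-D_j$ |

Packet and reserve points are called *movable*. We shift each movable point of level $j$ by at most $\ell_j/W^2$, using multiples of $\ell_j/W^3$, so that all movable points are distinct.

The *core problem* is to assign these points to $H_0,T_1,\dots,H_m$ at minimum cost so that red is $\alpha$-represented in every cluster. For $T_j$ the constraint reads
$$\mathrm{blue}(T_j)\le \tfrac ba\,\mathrm{red}(T_j). \tag{2}$$

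**Encoding.** An assignment *encodes* a state of the chain if the following hold.

- Every anchor is in its own cluster.
- A blue packet of level $j$ is in $H_{j-1}$ if its switch is on, and in $T_j$ otherwise.
- A red packet of level $j$ is in $T_j$ if its switch is on, and in $H_{j-1}$ otherwise.
- Exactly $bf_j$ reserve points of level $j$ are in $T_j$, and the others are in $H_j$.

When all switches are off, (2) holds with equality. Turning on a switch of either weight makes room for exactly $b$ blue points. So every encoding assignment satisfies (2) with equality. It also satisfies the hub constraints, because each hub has at least $W$ red points and $O(1)$ blue points.

Centers *represent* signals $y$ if, for all $j$,
$$c(T_j)=u_j+O(\ell_j/W^2),\qquad c(H_j)=h_j+\frac{bD_j}{W}(y_j-y_j^0)+O(\ell_j/W^2). \tag{3}$$
The hidden factors in (3) are fixed once and for all by the next lemma, so errors do not accumulate over iterations.

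**Lemma A.1.** *The means of an encoding assignment represent the signals of the encoded state. More generally, if $T_j$ holds $b\tilde f_j$ reserve points instead of $bf_j$, where $0\le\tilde f_j\le q_j$, then the means represent $y_j=\tilde f_j+\Gamma A_{j+1}$.*

*Proof.* The cluster $T_j$ has at least $W^2$ points, and their offsets from $u_j$ sum to $O(\ell_j)$. This gives the first part of (3).

The cluster $H_j$ has $W+O(1)$ points. Up to an error of $O(\ell_j/W)$, their offsets from $h_j$ contribute as follows:

- The reserve contributes $-bD_j(q_j-\tilde f_j)$.
- Each blue packet of level $j+1$ whose switch is on contributes $bd_{j+1}$.
- Each red packet of level $j+1$ whose switch is off contributes $ad'_{j+1}=rbd_{j+1}$.

Since $d_{j+1}=\Gamma D_j$, the total is
$$-bD_j(q_j-\tilde f_j)+b\Gamma D_j(A_{j+1}+rq^-_{j+1})=bD_j(y_j-y_j^0).$$
Dividing by $W+O(1)$ gives the second part of (3). ∎

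**Lemma A.2.** *Suppose the centers represent integer signals $y$ with all $|y_j|\le Y$. Then every optimal solution of the core problem encodes the state that the chain computes from $y$.*

*Proof.* Let $f'_j$ count the switches of level $j$ that are on in that state. Write $e_j=c(H_j)-h_j$.

*Prices.* For a reserve point $x$ of level $j$, equations (1) and (3) give
$$\pi(x):=(x-c(H_j))^2-(x-c(T_j))^2=\kappa\ell_j^2+2D_je_j+O(\ell_j^2/W^2).$$
Choose $p_j$ between the smallest and largest of these values so that $bf'_j$ reserve points have $\pi(x)\ge p_j$ and the others have $\pi(x)\le p_j$. Then
$$p_j=\kappa\ell_j^2+2D_je_j+O(\ell_j^2/W^2)>0. \tag{4}$$

The *adjusted cost* of a point in a cluster is its squared distance to the center, modified as follows. A blue point in $T_j$ pays an extra $p_j$, and a red point in $T_j$ pays $\frac bap_j$ less. The total adjusted cost of an assignment is therefore
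$$\mathrm{cost}+\sum_jp_j\Big(\mathrm{blue}(T_j)-\tfrac ba\,\mathrm{red}(T_j)\Big). \tag{5}$$

*Only adjacent clusters matter.* Fix a color and two consecutive clusters, one of which is $T_j$. The adjusted cost in the left cluster minus that in the right cluster is an increasing affine function of the point's position. The two anchor positions are at least $\ell_j$ apart, while $p_j\le(\frac12+O(1/W))\ell_j^2$. So this function is negative at the left anchor position and positive at the right one.

Apply this to every consecutive pair. It follows that each anchor strictly prefers its own cluster to all others. It also follows that a movable point can minimize its adjusted cost only in one of the two clusters that enclose it.

*Packets.* Consider a point in the packet of a switch $s$ of level $j$. Its *gain* is its adjusted cost in the off position minus its adjusted cost in the on position. Below we drop the subscript $j$ on lengths, and equalities hold up to $O(\ell^2/W^2)$. By (1), (3) and (4), a blue point has gain
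$$(\ell-d-\delta_s)^2+p_j-(d+\delta_s-e_{j-1})^2=2\big(De_j+de_{j-1}-\ell\delta_s\big),$$
and a red point has gain
$$(d'+\delta_s-e_{j-1})^2-(\ell-d'-\delta_s)^2+\tfrac bap_j=\tfrac{2b}{a}\big(De_j-rde_{j-1}+\tfrac ab\ell\delta_s\big).$$
In both cases the last bracket equals $De_j+\sigma_sde_{j-1}-\Delta_s$. By (3) and $D_{j-1}=d/\Gamma$, this equals
$$\omega_j\big(E(y_j-y^0_j)+\sigma_s(y_{j-1}-y^0_{j-1})\big)-\Delta_s=\omega_j\psi_s .$$
Now $|\omega_j\psi_s|\ge\omega_j/2=\Omega(\ell^2/W)$, which exceeds the error term. So every packet point strictly prefers the position that the chain prescribes.

*Optimality.* By the above and the choice of $p_j$, some assignment $z^*$ encodes the new state and minimizes (5) point by point. It is feasible and satisfies (2) with equality. Every feasible assignment $z$ therefore has
$$\mathrm{cost}(z)\ge\mathrm{adjusted}(z)\ge\mathrm{adjusted}(z^*)=\mathrm{cost}(z^*).$$
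If $z$ is optimal, both inequalities are tight. Tightness of the second shows that $z$ places anchors and packets as $z^*$ does, and puts each reserve point of level $j$ in $T_j$ or $H_j$. Tightness of the first, with $p_j>0$, shows that (2) holds with equality. Hence $T_j$ contains exactly $bf'_j$ reserve points. ∎

By induction, MiniReL on the core problem follows the chain as soon as its centers represent some signals. The pair of points for a switch of level $j$ consists of one packet point and one anchor. The anchor belongs to $H_{j-1}$ if the weight is $1$, and to $T_j$ otherwise.

It remains to embed the core in the two settings. Both embeddings add *remote* positions $M,2M,\dots$, each with its own center, where $M=(2n+1)h_m$. All other points and centers lie in $[0,h_m]$.

In both embeddings there will be a feasible assignment of cost at most $nh_m^2$. Assigning a remote point to any center but its own costs more than that. So does assigning any other point to a remote center. Hence neither happens in an optimal assignment.

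### A.2 Setting A

Add $2m+1$ remote positions, each holding at least one blue point and no red point. Choose the multiplicities so that the two groups have equal size. This is possible because the core has at least $2m+1$ more red than blue points. Then $K=4m+2$ and $\beta_g=2m+1$.

An encoding assignment, with the remote points at their own centers, is feasible. So in every optimal assignment the remote clusters are entirely blue. Red must then be $\alpha$-represented in all $2m+1$ core clusters, and the fair assignment problem is the core problem.

For the initial clustering, put all packets in their off positions and the whole reserve of level $j$ in $T_j$. By Lemma A.1, the means represent $y_j(0)=q_j$.

This clustering is a fixed point of Lloyd's algorithm. Indeed, the inequalities $d'_j<\ell_j/2<d_j$ and $D'_j<D_j$ hold with margin $\Omega(\ell_j)$. The nearby centers and points deviate from their nominal positions by only $O(\ell_j/W)$.

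Finally, we check that pre-fixing labels the core clusters red and the remote clusters blue. These labels meet the quotas, so it suffices to show that each is strictly cheapest for its cluster.

- For hubs and remote clusters, the intended label has local cost zero and the other label has positive local cost.
- The cluster $T_j$ needs $aq_j$ more red points. These are available at $h_{j-1}$, at total cost $O(\ell_j^2)$. To become blue it would need $\Omega(W^2)$ more points, each at distance at least $\ell_j/3$ from its center.

Pre-fixing therefore also leads to the core problem.

### A.3 Setting B

Let $\gamma$ be the least distance between distinct positions of the core. Set
$$w=\Big\lceil\frac{2\alpha-1}{1-\alpha}\Big\rceil,\qquad \eta=\frac{\gamma}{2w^2}.$$
For each movable point $x$, add one green point at each of $x,x+\eta,\dots,x+w\eta$. Let $\beta$ be the number of green points. There are at least $2m$ movable points, so $\beta\ge4m$.

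Add $\beta-(2m+1)$ remote positions with one red point each, and $\beta$ remote positions with one blue point each. There are now exactly $K=3\beta$ positions, and every quota equals $\beta$. The warm start makes each position a cluster.

Again we determine the strictly cheapest label for each cluster.

- A cluster at a movable position consists of the movable point and one green point. It needs $w$ more green points, at total cost at most $w(w\eta)^2<\gamma^2$. Any other label needs a further red or blue point and costs at least $\gamma^2$.
- Every other cluster already has an $\alpha$-represented group. That label has local cost zero, and the other labels have positive local cost.

The cheapest labels are thus green at the $\beta$ green positions, red at the anchor positions and the remote red points, and blue at the remote blue points. They meet the quotas, so pre-fixing selects them.

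Each of the $\beta$ green clusters must contain a green point, and there are only $\beta$ green points. Each therefore contains exactly one. As $\alpha>1/2$, it contains nothing else. The green points thus form a separate assignment problem, whose unique optimum keeps each of them at its own center.

Together with an encoding assignment and the remote points at their own centers, this gives a feasible assignment of cost at most $nh_m^2$. So the remote points stay in place as well, and what remains is the core problem. Its initial centers are exactly the anchor positions. These represent $y_j(0)=y_j^0$, and $y_m^0=q_m$.

Both instances have $m\cdot\mathrm{poly}(P)$ points. Their coordinates are rational, have the stated length, and can be computed in polynomial time. ∎

## Appendix B: Proof of Theorem 3.1

Fix $\Gamma>2r+4$. The *clock* consists of $J$ counter levels, numbered $1,\dots,J$ from the bottom, with a starter level on top.

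**The starter.** This level has a plain switch of weight $1$ with threshold $0$, a bundle of weight $-1$ with threshold $r+2$, and a plain switch of weight $1$ with threshold $r+3$. It has $r+2$ switches in total, so its initial signal is $r+2$.

At time $1$, the first switch and the bundle are on. The output is then $0$ and the signal is $r+1$. From time $2$ onward only the first switch is on, and the output is $1$.

**Counter levels.** A counter level has five bundles, of weights $1,1,-2,1,1$. Let $\phi_i$ be the number of switches in the first $i$ bundles, so that $\phi_0=0$ and $\phi_5=2r+4<\Gamma$. Bundle $i$ has threshold $\Gamma+\phi_{i-1}$. In every counter level but the lowest, the single switches that form bundles 2 and 5 are made guarded, with guard $\Gamma+\phi_5$.

The thresholds are strictly increasing integers. So at any time $t\ge1$, exactly the first $i$ bundles are on, for some $i\in\{0,\dots,5\}$. We call this *state $i$*. Its output is $i\bmod 3$. The update rule gives:

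- If the parent outputs $0$, the signal is below $\Gamma$ and the next state is $0$.
- If the parent outputs $2$, the signal exceeds every threshold and the next state is $5$.
- If the parent outputs $1$, the signal in state $i$ is $\Gamma+\phi_i$. State $5$ is kept. Any other state advances by one, except that states $1$ and $4$ wait until the child is in state $5$. The lowest counter level never waits.

For the exception, note that states $1$ and $4$ output $1$. The child's signal then reaches the guard exactly when the child is in state $5$.

Write $\langle i\rangle$ for a run of $i$ twos. Define words $w_1=012012$ and $w_j=w_{j-1}\langle2j-2\rangle w_{j-1}$, and let $L_j=5(2^j-1)$.

**Lemma B.1.** *Suppose counter level $j$ is in state $0$ at time $t\ge1$, and its parent outputs $1$ at times $t,\dots,t+L_j-1$. Then level $j$ first reaches state $5$ at time $t+L_j$, and at that time counter levels $1,\dots,j$ are all in state $5$. The outputs of level $1$ at times $t+j-1,\dots,t+L_j$ form the word $w_j\langle j-1\rangle$.*

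*Proof.* The case $j=1$ is immediate. For $j>1$, write $L=L_{j-1}$.

At time $t+1$, level $j$ is in state $1$ and its child is in state $0$. By induction the child first reaches state $5$ at time $t+L+1$. At times $t+j-1,\dots,t+L+1$, level $1$ outputs $w_{j-1}\langle j-2\rangle$.

Level $j$ is then in states $2$, $3$ and $4$ at times $t+L+2$, $t+L+3$ and $t+L+4$. At the last of these times its child is back in state $0$. A level leaves state $5$ only after its parent outputs $0$, so the reset travels down one level per step. Level $1$ therefore outputs $j$ further twos and enters state $0$ at time $t+L+j+2$.

By induction again, the child reaches state $5$ at time $t+2L+4$, and level $1$ outputs $w_{j-1}\langle j-2\rangle$ meanwhile. At time $t+2L+5=t+L_j$, level $j$ reaches state $5$. The lower counter levels are still in state $5$, so level $1$ outputs one more two. Concatenating these pieces gives $w_j\langle j-1\rangle$. ∎

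The starter puts level $J$ in state $0$ at time $2$, whatever the other initial signals are, and it outputs $1$ from then on. So the chain is still changing at time $2+L_J=5\cdot2^J-3$.

Taking $\Gamma=2r+5$ makes the size $P$ a constant. Theorem 2.1 then gives instances with $n=\Theta(J)$ points that need at least $5\cdot2^J-3$ iterations. In Setting A we have $K=4J+6$, and $5\cdot2^J-3\ge2^{K/4}$ for all $J\ge1$. ∎

## Appendix C: Proof of Theorem 3.2

For membership in PSPACE, simulate the algorithm. Every computed center is the mean of a subset of the input, and every assignment step can be solved by enumeration in polynomial space.

For hardness we reduce from deciding a formula $Q_Nx_N\cdots Q_1x_1\,\varphi(x)$, where each $Q_i$ is $\forall$ or $\exists$ and $\varphi$ is in conjunctive normal form. This problem is PSPACE-complete [13].

### C.1 The clock stream

Take the clock from Appendix B with $J=N+1$. Its lowest level has only plain switches, so further levels placed below it do not affect it.

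Let $\nu(h)$ be one plus the exponent of $2$ in $h$. By Lemma B.1, the clock's output from time $J+1$ onward is $w_J$ followed by twos forever. Unrolling the recursion for $w_J$ splits this stream into $2^{N+1}$ *blocks*. For $h<2^{N+1}$, block $h$ is $01\langle2\nu(h)-1\rangle$. The last block is $01$ followed by infinitely many twos. We call each symbol $1$ a *tick*.

### C.2 Cells

A *cell* stores one bit $\xi$ and reads one message $\mu\in\{0,\dots,S-1\}$ per step. The message alone determines whether the cell keeps its bit, writes $0$ or writes $1$. The cell passes a message to the next cell, and this message may be any function of $\mu$ and the old bit.

Define the *code* of $\mu$ for a cell to be $\mu$ if the cell keeps its bit, $\mu-2S$ if it writes $0$, and $\mu+2S$ if it writes $1$. The integer $i=\mathrm{code}(\mu)+S\xi$ lies in $[-2S,4S)$. It determines $\mu=i\bmod S$ and $\xi=\lfloor i/S\rfloor\bmod2$. The new bit is $1$ exactly when $i\ge S$.

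Let $F(i)$ be the next cell's code for the message passed on. Put $F(i)=0$ if there is no next cell or if $i$ does not arise, and put $F(-2S-1)=0$. With $\Gamma=40r(r+1)S^2$, we implement the cell as one level with two kinds of plain switches.

- *Memory switches.* There are $\Gamma S$ of these, with total weight zero and common threshold $\Gamma S$. This is possible because $r+1$ divides $\Gamma$. The bit is $1$ when they are on.
- *Lookup bundles.* For each integer $i\in[-2S,4S)$ there is a bundle of weight $F(i)-F(i-1)$ with threshold $\Gamma i$. Together these contain at most $30rS^2<\Gamma$ switches.

Suppose the parent outputs $\mathrm{code}(\mu)$ at a time $t\ge1$. Whichever lookup switches are on, the level's signal $y$ satisfies $\lfloor y/\Gamma\rfloor=\mathrm{code}(\mu)+S\xi=i$. At time $t+1$ the weights of the lookup bundles that are on telescope to $F(i)$, and the memory is on exactly when $i\ge S$.

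The level therefore behaves as the cell. A sequence of such levels processes a stream with a delay of one step per cell. The initial bits are arbitrary.

### C.3 Evaluating the formula

A message consists of a clock symbol, a count $c\in\{0,\dots,2N+1\}$ and two work bits $u,v$. Thus $S=O(N)$. Fields that a cell does not change are passed on as they are. We place the following cells below the clock, in this order.

**Measuring pauses.** The first cell always keeps its bit, so it can read the clock's outputs $0,1,2$ directly as codes. It passes on the symbol with $u=0$ and $v=1$. It sets $c=1$ if the symbol is $2$, and $c=0$ otherwise.

For $i=1,\dots,2N$ there follows a cell that writes $1$ if $c=i$ and writes $0$ otherwise. It raises $c$ to $i+1$ if $c=i$ and its old bit is $1$. By induction on $i$, the count leaving this cell is the length of the current run of twos, capped at $i+1$. The initial bits do not matter, because the stream begins with the symbol $0$.

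**Variables.** An *$x_i$-cell* writes $1$ when $c=2i-1$, writes $0$ when $c=2i+1$, and otherwise keeps its bit. During block $h<2^{N+1}$, the count runs through $1,\dots,2\nu(h)-1$. So the block clears the $x_i$-cells with $i<\nu(h)$, sets those with $i=\nu(h)$, and leaves the others unchanged.

Block $2^N$ therefore clears all variable cells, and the later blocks perform binary increments. At the last $2^N$ ticks, every $x_i$-cell holds the $i$th least significant bit of $0,1,\dots,2^N-1$ in turn. We consider only these ticks from now on.

**Clauses.** For each literal of each clause, use an $x_i$-cell for its variable that sets $u=1$ if the literal is true. After each clause, use a cell that replaces $v$ by $v\wedge u$ and resets $u$ to $0$. At a tick, the message leaving these cells has $v=\varphi(x)$.

**Quantifiers.** For $i=1,\dots,N$, use an $x_i$-cell that copies its bit into $u$, followed by an accumulator cell. At a tick with $u=0$, the accumulator stores $v$. At a tick with $u=1$, it replaces $v$ by $\xi\wedge v$ if $Q_i=\forall$, and by $\xi\vee v$ if $Q_i=\exists$. Except when storing $v$, it keeps its bit.

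We claim that at a tick with $x_1=\dots=x_i=1$, the bit $v$ leaving accumulator $i$ equals $Q_ix_i\cdots Q_1x_1\,\varphi$, evaluated at the current $x_{i+1},\dots,x_N$. The case $i=0$ is the statement above that $v=\varphi(x)$.

For $i\ge1$, the incoming $v$ is the value of the inner formula for $x_i=1$, by induction. The stored bit was written at the latest tick with $x_i=0$. That tick had $x_1=\dots=x_{i-1}=1$ and the same higher variables. By induction, the stored bit is the value of the inner formula for $x_i=0$. This proves the claim.

**Answer.** A last cell stores $v$ at every tick and otherwise keeps its bit. At the final tick all variables equal $1$, so this cell stores the truth value of the formula and keeps it forever.

The chain has polynomially many levels and polynomial size. Apply Theorem 2.1 and take the pair of points for a memory switch of the last cell. They share a cluster at convergence exactly when the formula is true. ∎

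## Appendix D: Proof of Theorem 4.1

**Part 1.** Suppose that points $x\le x'$ of one group are assigned to centers $c'\ge c$, respectively. Exchanging them preserves all group counts and changes the cost by $-2(x'-x)(c'-c)\le0$. Repeating such exchanges gives a sorted optimal assignment. Applying the same argument to the means of an optimal fair clustering shows that some optimal fair clustering also splits each group into consecutive runs.

We now extend the classical dynamic program for the line [4]. A state records the number of clusters formed so far. For each group, it also records the number of its points used and the number of clusters in which it is $\alpha$-represented. A transition chooses the next nonempty cluster as one run from each group. There are $n^{O(|\mathcal G|)}$ states and transitions.

For the assignment problem, each new cluster is charged its cost to the next center, and any pre-fixed label is enforced. For the global problem, it is charged its cost to its own mean.

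**Part 2.** Sorted assignments give at most
$$\prod_{g\in\mathcal G}\binom{|X_g|+K-1}{K-1}\le2^{n+|\mathcal G|K}$$
different partitions. Until convergence, the cost of the current partition about its own means strictly decreases. So no partition repeats.

**Part 3.** From the second iteration onward, both the old and the new centers are means of at most $n$ integers. If no center moves, the algorithm has converged. Otherwise some center moves by at least $1/n^2$, and updating the centers lowers the cost by at least $1/n^4$. The cost after the first iteration is at most $n\Delta^2$, which gives the bound. ∎
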